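# Which Switching Posteriors Can Fixed-share Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of `Fixed-share` relative to its best switching-rate is determined by the posterior distribution of the number of switches. Existing bounds treat this distribution as arbitrary. We ask which distributions can occur with $n$ experts and $T$ rounds. For two experts they are exactly the laws of sums of independent $\{0,1,2\}$-valued variables. For three or more we find the exact zero-free region of the generating polynomial, which is bounded by a parabola. The posterior switching frequency concentrates on every sequence when $n\ll T^2$, and can have any limit law when $n\gg T^2$. We obtain sharper regret bounds, including a lower bound linear in $T$ where the known one is vacuous. Finally, the largest number of unit-depth local minima of the loss, as a function of the rate, is $\Theta(\log^2T)$ for two experts and $\Theta(\min\{(nT)^{1/4},\sqrt T\})$ for $n\ge3$. The same number of runs suffices to tune the rate in hindsight.

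## 1 Introduction

We study a learner that combines the predictions of $n$ experts on a sequence about which nothing is assumed. The `Fixed-share` algorithm [9] lets the best expert change from round to round at a prescribed rate $\alpha$. Each sequence of length $T$ thus defines a loss curve $L_T(\alpha)$, and tuning the algorithm means finding the bottom of this curve.

Monteleoni and Jaakkola [14] expressed the whole curve through one distribution $Q$, the posterior of the fraction of rounds in which a switch occurs. They bounded the regret from above and below by optimizing over *all* distributions $Q$ with given first or first two moments. Their bounds do not involve $n$, and lead to a grid of $\Theta(\sqrt T)$ rates. De Rooij and van Erven [5] gave an explicit grid of the same order, and Koolen and de Rooij [11] extended the upper bound to exponential families of transitions. As far as we know, it has not been asked which distributions $Q$, and so which curves, an observation sequence can actually produce. A related question about phylogenetic likelihoods is studied in [6].

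Here we show that the answer depends strongly on $n$. We characterize the posteriors completely for two experts, and locate their possible complex zeros exactly for every $n$. From this we derive an inequality between the third and second moments of $Q$ that is uniform in the sequence and its length. It gives new upper and lower regret bounds. It also lets us determine, up to constant factors, how many deep local minima the curve can have.

Our generating polynomial is the partition function of a Potts chain with an arbitrary field at every site. Its zeros in a constant field have been computed [7, 10], and analyticity in the parameters of hidden Markov chains is a familiar theme [8]. Excluding zeros by an induction on angles is a technique of Barvinok [2], applied to Potts models in [3]. For two experts we use the classical Szegő and Schur–Cohn recursions [15]. These were linked to Ising chains in [4], with varying couplings and a constant complex field, the reverse of our situation.

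## 2 Posteriors and performance guarantees

There are $n\ge2$ experts and $T\ge2$ rounds, and we put $N=T-1$. Expert $i$ has loss $L(i,t)\in[0,\infty]$ in round $t$, and at least one loss in each round is finite. We call $x_t(i)=e^{-L(i,t)}$ the *weight* of the expert. Rescaling the weights of one round adds a constant to the loss curve, so we let $x_t$ be any nonzero vector in $[0,\infty)^n$. Zero weights keep our examples short. Replacing them by small positive weights perturbs the polynomial $Z$ below arbitrarily little.

`Fixed-share` is the Bayesian predictor for a Markov prior on paths $s=(i_1,\dots,i_T)$. The path starts at a uniform expert, stays with probability $1-\alpha$, and moves to each other expert with probability $\alpha/(n-1)$. Let $k(s)$ be the number of switches and $\phi(s)=\prod_tx_t(i_t)$. As in [14], the cumulative log-loss satisfies

$$e^{-L_T(\alpha)}=\frac{(1-\alpha)^N}{n}Z(z),\qquad Z(z)=\sum_s\phi(s)z^{k(s)},\qquad z=\frac{\alpha}{(n-1)(1-\alpha)}.\tag{1}$$

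For $\alpha\in(0,1)$ the posterior on paths is $Q_\alpha(s)=\phi(s)z^{k(s)}/Z(z)$. The distribution $Q$ of [14] is the law of $\hat\alpha=k/N$ under this posterior, taken at the optimal rate.

We often use the log-odds $\theta=\log\frac{\alpha}{1-\alpha}$. With $\psi(\theta)=\log Z(e^\theta/(n-1))$, the loss is

$$\ell(\theta)=L_T(\alpha)=\log n+N\log(1+e^\theta)-\psi(\theta).\tag{2}$$

The posterior mean, variance and third central moment of $k$ are $\psi'$, $V=\psi''$ and $V'$.

### 2.1 Realizable posteriors

Define

$$\Omega_2=\{y\in\mathbb C:\operatorname{Re}y>0\},\qquad \Omega_n=\{y\in\mathbb C:(\operatorname{Im}y)^2<4\operatorname{Re}y\}\quad(n\ge3).$$

Call a nonzero vector $v\in\mathbb C^n$ *acute* if $\operatorname{Re}(v_i\bar v_j)\ge0$ for all $i,j$. Its entries have a nonzero sum, since $|\sum_iv_i|^2\ge\sum_i|v_i|^2$.

**Lemma 1** *Let $v$ be acute, let $y\in\Omega_n$, and put $w_i=yv_i+\sum_{j\ne i}v_j$. Then $\operatorname{Re}(w_i\bar w_j)>0$ for all $i\ne j$.*

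**Proof**: Write $y=a+\mathrm ib$, $U=v_i+v_j$ and $W=\sum_{l\ne i,j}v_l$. Then $w_i=(y-1)v_i+U+W$, and likewise for $w_j$. Expanding,

$$\operatorname{Re}(w_i\bar w_j)=|y-1|^2\operatorname{Re}(v_i\bar v_j)+(1+a)\operatorname{Re}(U\bar W)+\Big[a|U|^2-b\operatorname{Im}(U\bar W)+|W|^2\Big].$$

The first two terms are nonnegative, and $U+W\ne0$. If $b^2<4a$, the bracket is therefore positive. If $n=2$, then $W=0$ and $a>0$ suffices. $\square$

Several of our examples use the *runner*, by which we mean expert 2 in even rounds and expert 3 in odd rounds. A path that follows the runner switches in every round.

**Theorem 1** *For every sequence, $Z(1/y)\ne0$ for all $y\in\Omega_n$. Conversely, as the sequence and its length vary, the zeros of $Z(1/y)$ are dense in the complement of $\Omega_n$.*

**Proof**: Define the backward polynomials by $B_T(i;z)=1$ and

$$B_{t-1}(i;z)=v_i+z\sum_{j\ne i}v_j,\qquad v_j=x_t(j)B_t(j;z).$$

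Then $Z(z)=\sum_ix_1(i)B_1(i;z)$. Let $1/z\in\Omega_n$. If $B_t$ is acute and has no zero entry, then $v$ is acute, and $B_{t-1}=zw$ in the notation of Lemma 1. By induction, no entry of any $B_t$ vanishes, and

$$\operatorname{Re}\frac{B_t(i;z)}{B_t(j;z)}>0\qquad\text{for all }t,i,j.\tag{3}$$

So $Z(z)$ is the sum of the entries of an acute vector, and is nonzero.

The converse for $n=2$ follows from Theorem 2 below. For $n\ge3$ it suffices by conjugation to consider $\operatorname{Im}y>0$. Write $y-1=(p+\mathrm iq)^2$ with $p,q>0$. Then

$$(\operatorname{Im}y)^2-4\operatorname{Re}y=4(p^2+1)(q^2-1),$$

so the exterior of the parabola is given by $q>1$. For such $y$, put $c=1/(p^2+q^2-1)$.

In round 1 give weight 1 to expert 1. In later rounds give weight $c$ to expert 1 and weight 1 to the runner. All other weights are zero. Let $S_t$ be the sum of $\phi(s)y^{t-1-k(s)}$ over paths of length $t$, and put $S_0=0$. Then $S_1=1$, and the paths ending at the runner contribute $S_{t-1}$ to $S_t$. Hence

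$$S_{t+1}=S_t+c\big(y(S_t-S_{t-1})+S_{t-1}\big)=2\sigma\cos\omega\,S_t-\sigma^2S_{t-1},$$

where $\sigma=\sqrt c\,(p+\mathrm iq)$ and $\omega=\arccos(p\sqrt c)\in(0,\pi/2)$. Solving the recurrence,

$$y^NZ(1/y)=S_T=\sigma^{N}\frac{\sin(T\omega)}{\sin\omega}.$$

This vanishes for some $T$ whenever $\omega/\pi$ is rational. For fixed $p$, the angle $\omega$ is continuous and strictly increasing in $q$, so these points are dense. $\square$

With two experts, the location of the zeros is the only constraint.

**Theorem 2** *Let $n=2$ and $\lambda=1-2\alpha$.*

*(a) Up to positive constant factors, the functions $e^{-L_T}$ are exactly the real polynomials $P(\lambda)$ of degree at most $N$ with $P(0)>0$ and no zero in $|\lambda|<1$.*

*(b) For each $\alpha\in(0,1)$, the possible laws of $k$ under $Q_\alpha$ are exactly those laws on $\{0,\dots,N\}$ that arise from sums of independent $\{0,1,2\}$-valued variables.*

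**Proof**: By (1), $e^{-L_T}$ is proportional to $(1+\lambda)^NZ\big(\frac{1-\lambda}{1+\lambda}\big)$. The map $\lambda\mapsto\frac{1-\lambda}{1+\lambda}$ takes the unit disc onto the right half-plane. The condition in (a) is thus necessary, by the first part of Theorem 1.

For sufficiency, take $x_1=(2,0)$ and $x_{j+1}=(1+r_j,1-r_j)$ with $r_j\in[-1,1]$. Let $F_j$ and $G_j$ be the sum and the difference of the two unnormalized forward probabilities after round $j+1$. The sharing step preserves the sum and multiplies the difference by $\lambda$. Hence $F_0=G_0=1$,

$$F_j=F_{j-1}+r_j\lambda G_{j-1},\qquad G_j=r_jF_{j-1}+\lambda G_{j-1},$$

and $F_N=e^{-L_T}$. This is the Szegő recursion, and by induction $G_j(\lambda)=\lambda^jF_j(1/\lambda)$.

We show by induction on $j$ that every real $P$ of degree at most $j$, with $P(0)=1$ and no zero in the *closed* disc, occurs as $F_j$. The case $j=0$ is trivial. Let $r$ be the coefficient of $\lambda^j$ in $P$. It is zero or, up to sign, the product of the reciprocals of the zeros, so $|r|<1$. Put

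$$P^*(\lambda)=\lambda^jP(1/\lambda),\qquad R=\frac{P-rP^*}{1-r^2}.$$

Then $R(0)=1$ and $\deg R\le j-1$. Since $|P^*|=|P|$ on the unit circle, Rouché's theorem shows that $R$ has no zero in the closed disc. So $R$ occurs as $F_{j-1}$, and $r_j=r$ gives $F_j=R+r\lambda^jR(1/\lambda)=P$. If $P$ has zeros on the circle, apply this to $P(\eta\lambda)$, let $\eta\uparrow1$, and use the compactness of $[-1,1]^N$.

By (a), the possible $Z$ are the real polynomials of degree at most $N$ with $Z(1)>0$ and no zero in $\operatorname{Re}z>0$. Pairing conjugate zeros, as in [12], shows that these are exactly the nonzero polynomials of degree at most $N$ that split into factors of degree at most two with nonnegative coefficients. The probability generating function of $k$ is $w\mapsto Z(zw)/Z(z)$, which gives (b). $\square$

### 2.2 Relative loss bounds

We next turn the zero-free region into a statement about moments. Define

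$$\rho(\alpha)=\tfrac12,\quad\kappa(\alpha)=2\quad(n=2),\qquad\qquad\rho(\alpha)=\sqrt{\alpha/n},\quad\kappa(\alpha)=33\sqrt{n/\alpha}\quad(n\ge3).$$

With $z$ as in (1),

$$1/(ze^u)\in\Omega_n\qquad\text{for all complex }u\text{ with }|u|\le\rho(\alpha).\tag{4}$$

This is clear for $n=2$. For $n\ge3$ and $u=u_1+\mathrm iu_2$, the condition reads $\sin^2u_2<4ze^{u_1}\cos u_2$. It holds because $z\ge\rho^2$, $\rho<0.6$ and $4e^{-0.6}\cos0.6>1$.

**Theorem 3** *For every sequence and every $\alpha\in(0,1)$, $\;|V'(\theta)|\le\kappa(\alpha)V(\theta)$.*

Thus $\psi$ is self-concordant in the generalized sense of [1], with a parameter that depends on neither $T$ nor the losses.

**Proof**: A $\{0,1,2\}$-valued variable $X$ has $|E(X-EX)^3|\le2\operatorname{Var}X$. Both moments are additive over independent summands, so the case $n=2$ follows from Theorem 2.

Let $n\ge3$ and $\rho=\rho(\alpha)$. By (3) and (4), the function $f(u)=\log\big(B_t(i;ze^u)/B_t(j;ze^u)\big)$ is holomorphic on $|u|\le\rho$, with $|\operatorname{Im}f|<\pi/2$. Its Taylor coefficients are real, so for $m\ge1$,

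$$\frac{|f^{(m)}(0)|\rho^m}{m!}=\frac1\pi\left|\int_0^{2\pi}\operatorname{Im}f(\rho e^{\mathrm i\omega})\sin(m\omega)\,d\omega\right|\le2.$$

Given $i_1,\dots,i_t$, the number of later switches has moment generating function $B_t(i_t;ze^u)/B_t(i_t;z)$. Changing $i_t$ therefore changes its conditional mean by at most $2/\rho$, and its conditional variance by at most $4/\rho^2$.

Let $\mathcal F_t$ be generated by $i_1,\dots,i_t$, with $\mathcal F_0$ trivial. Put

$$K=3/\rho,\qquad\Delta_t=E[k|\mathcal F_t]-E[k|\mathcal F_{t-1}],\qquad R_t=\operatorname{Var}(k|\mathcal F_t).$$

The bounds above give $|\Delta_t|\le1+2/\rho\le K$, and show that each $R_t$ takes its values in an interval of length $K^2$.

Divide the rounds into consecutive blocks, closing a block as soon as its sum of $E\Delta_t^2$ reaches $K^2$, or at time $T$. Let block $j$ end at $t_j$. Let $X_j$ be its sum of $\Delta_t$, and put $\sigma_j^2=EX_j^2$. Then $\sum_j\sigma_j^2=V$, every block has $\sigma_j^2\le2K^2$, and every block but the last has $\sigma_j\ge K$. By the martingale property,

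$$V'=E\Big(\sum_jX_j\Big)^3=\sum_jEX_j^3+3\sum_jE[X_jR_{t_j}].\tag{5}$$

For the last block $R_{t_j}=0$. For the others, $EX_j=0$ gives

$$|E[X_jR_{t_j}]|\le\sigma_jK^2/2\le K\sigma_j^2/2.$$

Now fix a block. Let $a_t=E[\Delta_t^2|\mathcal F_{t-1}]$, and let $A$ be the sum of $a_t$ over the block. For $t$ in the block,

$$E[a_t+\dots+a_{t_j}\,|\,\mathcal F_{t-1}]=R_{t-1}-E[R_{t_j}|\mathcal F_{t-1}].$$

This variable has mean at most $2K^2$ and ranges over an interval of length at most $2K^2$, so it is at most $4K^2$. It follows that

$$EA^2\le2\sum_tE\big[a_t(a_t+\dots+a_{t_j})\big]\le8K^2\sigma_j^2.$$

The martingale property also gives $EX_j^3=\sum_tE\Delta_t^3+3E[X_jA]$. By Cauchy–Schwarz, $|EX_j^3|\le(1+3\sqrt8)K\sigma_j^2$. Substituting in (5), $|V'|\le(\tfrac52+3\sqrt8)KV\le11KV$. $\square$

#### 2.2.1 Upper and lower bounds

Let $\alpha^*\in(0,1)$ be a local minimizer of $L_T$, with log-odds $\theta^*$. Following [14], we measure its sharpness by $\beta^*=\alpha^*(1-\alpha^*)L_T''(\alpha^*)/N\in[0,1]$. Differentiating (2),

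$$\psi'(\theta^*)=N\alpha^*,\qquad V(\theta^*)=(1-\beta^*)N\alpha^*(1-\alpha^*).\tag{6}$$

**Corollary 1** *Let $\alpha\in(0,1)$, $h=|\theta-\theta^*|$, $\kappa=\kappa(\min\{\alpha,\alpha^*\})$ and $\nu=(1-\beta^*)\alpha^*(1-\alpha^*)$. With $D$ the Bernoulli relative entropy, every sequence satisfies*

$$D(\alpha^*\|\alpha)-\nu\frac{e^{\kappa h}-1-\kappa h}{\kappa^2}\;\le\;\frac{L_T(\alpha)-L_T(\alpha^*)}{N}\;\le\;D(\alpha^*\|\alpha)-\nu\frac{e^{-\kappa h}-1+\kappa h}{\kappa^2}.\tag{7}$$

*In particular, if $\kappa h\le\beta^*/4$, then $L_T(\alpha)-L_T(\alpha^*)\ge\tfrac14N\beta^*\alpha^*(1-\alpha^*)h^2$.*

**Proof**: By (2), (6) and Taylor's formula,

$$L_T(\alpha)-L_T(\alpha^*)=ND(\alpha^*\|\alpha)-\int_0^h(h-u)V(\theta^*\pm u)\,du,$$

where the sign is that of $\theta-\theta^*$. Theorem 3 gives $N\nu e^{-\kappa u}\le V(\theta^*\pm u)\le N\nu e^{\kappa u}$, and integrating proves (7).

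The second derivative of $D(\alpha^*\|\alpha)$ in $\theta$ is $\alpha(1-\alpha)$, whose logarithm is 1-Lipschitz in $\theta$. The regret is therefore at least

$$\tfrac12N\alpha^*(1-\alpha^*)h^2\big[e^{-h}-(1-\beta^*)e^{\kappa h}\big].$$

If $\kappa h\le\beta^*/4$, the bracket is at least $(1-\beta^*/8)-(1-3\beta^*/4)\ge\beta^*/2$. $\square$

Dropping the last term of (7) recovers the bound of [14, 11],

$$L_T(\alpha)-L_T(\alpha^*)\le ND(\alpha^*\|\alpha).\tag{8}$$

For fixed $n$, $\alpha\ne\alpha^*$ and $\beta^*<1$, our upper bound is smaller by a term linear in $T$.

The lower bound of [14] comes, for $\alpha>\alpha^*$, from a distribution with mass of order $1/T$ at $\hat\alpha=1$. For fixed $\alpha^*$ and $\beta^*<1$ that bound is at most $O(\log T)-N\log(\alpha/\alpha^*)$, which is eventually negative. The case $\alpha<\alpha^*$ is symmetric. Corollary 1 shows that any fixed $\beta^*>0$ forces linear regret at all other rates in a neighborhood of $\alpha^*$ that does not shrink with $T$.

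Some restriction to a neighborhood is needed. When $4$ divides $N$, Theorem 2 realizes $P=(1-\frac12(\lambda^2-\frac14)^2)^{N/4}$. This curve has global minima at both $1/4$ and $3/4$, each with $\beta^*=3/16$.

#### 2.2.2 Dependence on the number of experts

We can now say how many experts are needed before the posterior is unrestricted.

**Theorem 4** *For every sequence, the variance of $\hat\alpha$ under $Q_\alpha$ is at most $\kappa(\alpha)/N$. Fix $\alpha\in(0,1)$ and let $T\to\infty$, with $n$ and the sequence depending on $T$.*

*(a) If $n/T^2\to0$, every weak limit of the law of $\hat\alpha$ is a point mass.*

*(b) If $n/T^2\to\infty$, every distribution on $[0,1]$ is the weak limit for some choice of sequences.*

**Proof**: Since $\kappa$ is nonincreasing and $0\le\psi'\le N$, Theorem 3 gives $N\ge\int_0^\infty V(\theta+u)\,du\ge V(\theta)/\kappa(\alpha)$. This proves the variance bound and (a).

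For (b), we may assume $n\ge T$ and $\epsilon=\sqrt z\le1$. Let $q$ be a distribution on $\{0,\dots,N\}$ with $m$ atoms. Number the rounds and experts from 0. Put $x_0(0)=1$. For $t\ge1$, put $x_t(t)=1/z$, and give each atom $j<t$ weight $\epsilon$ if $j=t-1$ and weight 1 otherwise. All other weights are zero.

Let $v_t(j)$ be the sum of $\phi(s)z^{k(s)}$ over paths that end at $j$ in round $t$, and let $S_t=\sum_jv_t(j)$. Then

$$v_{t+1}(t+1)=S_t,\qquad v_{t+1}(t)\le\epsilon S_t,\qquad v_{t+1}(j)\le v_t(j)+\epsilon^2S_t\quad(j<t).$$

With $\gamma=1+2m\epsilon$, induction gives $v_t(t)\le\gamma^t$, $v_t(j)\le\epsilon\gamma^t$ for $j<t$, and $S_t\le(1+m\epsilon)\gamma^t$.

Now multiply $x_N(N)$ by $q_N$, and $x_N(j)$ by $q_j/\epsilon$ for $j<N$. Then $Z(z)\le\gamma^N$. The path $i_t=\min\{t,j\}$ has $j$ switches and contributes $q_j$ to $Z(z)$. Hence $Q_\alpha(k=j)\ge q_j\gamma^{-N}$, and the law of $k$ is within $2mN\epsilon$ of $q$ in total variation.

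Since $N\epsilon\to0$, we can let $m\to\infty$ slowly enough that this error vanishes. It remains to choose $q$ so that, scaled by $1/N$, it converges to the target distribution. $\square$

Theorem 3 also gives a central limit theorem for individual sequences. If $\sqrt V/\kappa(\alpha)\to\infty$, then $V(\theta+u)/V(\theta)\to1$ uniformly for $u=O(V^{-1/2})$. The cumulant generating function of the standardized $k$ then converges to that of a standard normal.

For comparison, the general theorem of [13], applied to the zero-free disc (4), requires $\sqrt V/(\kappa\log T)\to\infty$, and the logarithm is necessary for general polynomials. Their version without the logarithm uses a zero-free sector. By Theorem 1, no sector is zero-free for all sequences once $n\ge3$.

The next example shows that the order of $\kappa$ is correct. Call a round *pinned* if expert 1 has weight 1 and all others have weight zero.

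**Lemma 2** *Let $n\ge3$, $d\ge3$ and $z_0>0$. There is a sequence of $d+1$ rounds, the first and last pinned, whose polynomial $G$ has the following properties: $G(z)-1-(z/z_0)^d$ has nonnegative coefficients, and $G(z_0)=2(1+\sqrt{z_0})^{d-2}$.*

**Proof**: Number the rounds $0,\dots,d$. In rounds $1,\dots,d-1$ give weight 1 to expert 1, weight $1/z_0$ to the runner, and zero to the rest. In rounds $1$ and $d-1$, multiply the runner's weight by $z_0^{-1/2}$.

A path of positive weight is described by the set $S\subseteq\{1,\dots,d-1\}$ of rounds it spends on the runner. If $S$ consists of $r$ maximal runs, the path has $|S|+r$ switches. It contributes $z_0^{e/2}$ to $G(z_0)$, where $e=2r-|S\cap\{1,d-1\}|$.

This $e$ counts the $t\in\{1,\dots,d-2\}$ for which exactly one of $t,t+1$ lies in $S$. Summing over $S$ gives the value of $G(z_0)$. The empty set and the full set contribute the terms $1$ and $(z/z_0)^d$. $\square$

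Let $\alpha\le1/2$, so that $z$ has order $\alpha/n$, and suppose $n/\alpha$ is large. Take $d=\lfloor c/\sqrt z\rfloor$ and $z_0=3^{1/d}z$. The law of $k/d$ is then within $O(c)$ in total variation of a Bernoulli law with mean $1/4$, whose third central moment is half its variance. For a small absolute constant $c$ we get $V'\ge dV/4$. So the order $\sqrt{n/\alpha}$ in Theorem 3 cannot be improved, even for $n=3$.

## 3 Relative loss and local minima

By Theorem 2, $1+\epsilon P$ is realizable for any real polynomial $P$ of degree at most $N$ and all small $\epsilon$. The curve can thus have on the order of $T$ shallow local minima. We count only those that matter at the scale of the regret.

A *valley* is an interval $[b,b']\subset(0,1)$ on which the minimum of $L_T$ is at least 1 below both $L_T(b)$ and $L_T(b')$. Let $M(n,T)$ be the largest number of valleys with disjoint interiors that one sequence can produce. The bound (8) gives $M=O(\sqrt T)$, the size of the grid in [14]. That order is attained only when $n=\Omega(T)$.

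**Theorem 5** *With absolute implied constants, and for $T$ larger than an absolute constant,*

$$M(2,T)=\Theta(\log^2T),\qquad M(n,T)=\Theta\big(\min\{(nT)^{1/4},\sqrt T\}\big)\quad(n\ge3).$$

### 3.1 Upper bound

Near a local minimum, the curve is close to a polynomial of low degree. We write $C$ for absolute constants.

**Lemma 3** *Let $\alpha^*\in(0,1)$ be a local minimizer and let $0<r\le\rho(\alpha^*)$. Let $I\ni\theta^*$ be an interval of length at most $r/8$. The polynomial of degree less than $d$ that interpolates $\ell$ at any $d\ge1$ distinct points of $I$ has error at most $CN\alpha^*(1-\alpha^*)r^23^{-d}$ on $I$.*

**Proof**: Put $B=N\alpha^*(1-\alpha^*)r^2$. For real $|u|\le r$, the rate at $\theta^*+u$ is at least $e^{-r}\alpha^*$, so $\kappa\le C/r$ there. By (6) and Theorem 3, $V(\theta^*+u)\le CN\alpha^*(1-\alpha^*)$.

By (4), the function $H(u)=\psi(\theta^*+u)-\psi(\theta^*)-N\alpha^*u$ extends holomorphically to $|u|\le r$. Since $Z$ has nonnegative coefficients,

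$$\operatorname{Re}H(u)\le H(\operatorname{Re}u)\le CB.$$

The Borel–Carathéodory inequality states that if $H(0)=0$, then $\max_{|u|\le r/2}|H|\le2\max_{|u|\le r}\operatorname{Re}H$. So $|H|\le CB$ on $|u|\le r/2$.

The same argument applies to $N\log(1+e^\theta)$ in place of $\psi$, as its second derivative is $N\alpha(1-\alpha)$. Subtracting gives $|\ell(\theta^*+u)-\ell(\theta^*)|\le CB$ for complex $|u|\le r/2$. Cauchy's estimate yields $|\ell^{(d)}|/d!\le CB(3r/8)^{-d}$ on $I$. The interpolation error is at most this bound times $(r/8)^d$. $\square$

We now fix a discretization that depends only on $n$ and $T$. Put $\tau=1/T$ if $n=2$, and $\tau=\min\{1/2,\sqrt{n/T}\}$ otherwise. The *edges* are $[0,\tau]$ and $[1-\tau,1]$. On each side of $1/2$, divide the remaining rates, if there are any, into bands

$$2^j\tau\le\min\{\alpha,1-\alpha\}\le2^{j+1}\tau,\qquad j=0,1,\dots$$

Each band has length $O(1)$ in $\theta$. We cut it into *windows*, and choose enough nodes in each window to make the error in Lemma 3 at most $1/4$ whenever the window contains a local minimizer.

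For $n=2$, take $r=1/2$. There are $O(\log T)$ windows, each needing $O(\log T)$ nodes, for a total of $O(\log^2T)$.

For $n\ge3$, take $r_j=\sqrt{2^j\tau/n}$ in band $j$, which is at most $\rho$ throughout the band. The band needs $O(1/r_j)$ windows of length at most $r_j/8$. In it,

$$N\alpha(1-\alpha)r_j^2\le2\cdot4^jN\tau^2/n\le2\cdot4^j,$$

so $O(j+1)$ nodes per window suffice. The total number of nodes is at most

$$C\sqrt{n/\tau}\sum_{j\ge0}(j+1)2^{-j/2}=O\big((nT)^{1/4}\big).$$

Bands are present only when $n<T/4$, and then $(nT)^{1/4}\le\sqrt T$.

**Proof of the upper bound in Theorem 5**: In each valley choose a *bottom*, a point minimizing $L_T$ on it. Each bottom is a local minimizer.

Suppose a window with $d$ nodes contains a bottom. All but at most two of the valleys whose bottoms lie in the window are contained in it. The interpolant has error at most $1/4$, so it is nonconstant and has a critical point inside each such valley. The window therefore holds at most $d+2$ bottoms.

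For the edges we use, for $0\le a<b\le1/2$,

$$D(a\|b)\le\frac{(b-a)^2}{b(1-b)}\le8(\sqrt b-\sqrt a)^2.\tag{9}$$

Let $a<a'$ be consecutive bottoms in $[0,\tau]$, and let $b\in(a,a')$ be the right end of the valley of $a$. By (8) and (9),

$$1\le L_T(b)-L_T(a)\le8N(\sqrt{a'}-\sqrt a)^2.$$

This edge thus holds at most $1+\sqrt{8N\tau}$ bottoms. The other edge is symmetric. Adding the counts for the windows and the edges gives the bound. $\square$

### 3.2 Lower bound

**Proof for $n=2$**: Put $\epsilon=N^{-1/5}$ and $\omega=\frac2\pi\log\frac1\epsilon$, and consider

$$F(\lambda)=\epsilon\cos\Big(\omega\log\frac{1-\lambda}{1+\lambda}\Big).$$

For $\lambda=1-2\alpha$ this equals $\epsilon\cos(\omega\theta)$. On the unit disc the logarithm has imaginary part in $(-\pi/2,\pi/2)$, so $|F|\le1$. The Taylor coefficients $c_j$ of $F$ are real, and $|c_j|\le1$.

Let $d=\lceil2\epsilon^{-3}\rceil$. The Fejér mean $F_d(\lambda)=\sum_{j<d}(1-j/d)c_j\lambda^j$ is an average of rotations of $F$, so $|F_d|\le1$ on the disc. If $|\theta|\le\log(1/\epsilon)$, then $|\lambda|\le1-\epsilon$, and

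$$|F(\lambda)-F_d(\lambda)|\le\frac1d\sum_jj|\lambda|^j\le\frac1{d\epsilon^2}\le\frac\epsilon2.$$

Let $J=\lceil4/\epsilon\rceil$ and $P=(1+F_d/2)^J$. This polynomial has no zero in the disc, and its degree is $O(N^{4/5})$. For large $T$, Theorem 2 gives a sequence whose loss is $-\log P$ up to a constant.

In the range $|\theta|\le\log(1/\epsilon)$, the loss at any point with $\cos(\omega\theta)=-1$ exceeds the loss at any point with $\cos(\omega\theta)=1$ by at least

$$J\log\frac{1+\epsilon/4}{1-\epsilon/4}\ge2.$$

Each full period between points of the first kind is therefore a valley. The range contains at least $\frac\omega\pi\log\frac1\epsilon-2=\Omega(\log^2T)$ of them. $\square$

**Proof for $n\ge3$**: A copy of the sequence in Lemma 2 puts a concave corner into the curve at a chosen rate. We place many corners close together. Let

$$d=\big\lfloor\min\{(nN)^{1/4},\sqrt N\}\big\rfloor,\qquad m=\lfloor d/80\rfloor,\qquad b_j=(j-\tfrac12)\frac dN\quad(j=1,\dots,m).$$

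Let $z_j$ and $\theta_j$ correspond to the rate $b_j$. Since $b_j\le d^2/(80N)\le1/80$, we have $z_j\le2b_j/n$, and hence $d^2z_j\le1$.

Let $G_j$ be the polynomial of Lemma 2 with $z_0=z_j$. Concatenate the $m$ sequences, identifying the last round of each with the first round of the next. This uses $md\le N$ transitions, and we fill the remaining time with pinned rounds. Every path of positive weight passes through expert 1 in the pinned rounds, so $Z=\prod_jG_j$.

Put $e_j(\theta)=\log G_j(z)-d(\theta-\theta_j)_+$. By Lemma 2, $e_j\ge0$ and $e_j(\theta_j)\le\log2+1<2$. As $G_j$ has nonnegative coefficients and degree $d$, the function $e_j$ is nondecreasing up to $\theta_j$ and nonincreasing afterwards. The total variation of $\sum_je_j$ is therefore at most $4m$.

By (2), $\ell=\tilde\ell-\sum_je_j$, where

$$\tilde\ell(\theta)=\log n+N\log(1+e^\theta)-d\sum_j(\theta-\theta_j)_+.$$

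For $\alpha\in[b_j,b_{j+1}]$, the function $\tilde\ell$ equals $ND(jd/N\,\|\,\alpha)$ plus a constant. We use the inequality $D(a\|b)\ge(a-b)^2/(2\max\{a,b\})$. It shows that $\tilde\ell$ at either endpoint exceeds its value at $\alpha=jd/N$ by at least $d/(8m)\ge10$.

The variation of $\sum_je_j$ exceeds 8 on at most $m/2$ of these $m-1$ intervals. Each of the others is a valley of $L_T$. Thus $M(n,T)\ge m/2-1$. $\square$

## 4 Application to tuning the switching-rate

Suppose a trace has been recorded, such as the network traces of [14], and we want a rate whose loss on it is within 1 of the minimum over $[0,1]$. Selecting the best point of a fixed grid requires $\Omega(\sqrt T)$ points. Indeed, if only one expert has finite loss in each round, then (8) is an equality and $\alpha^*$ can be any multiple of $1/N$. By Pinsker's inequality, one grid point serves only $O(\sqrt N)$ of these values. Interpolating between the runs avoids this cost.

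**Corollary 2** *For every sequence, a rate $\alpha$ with $L_T(\alpha)\le\min_{[0,1]}L_T+1$ can be found in two passes over the data. Each pass runs $O(\log^2T)$ copies of* `Fixed-share` *if $n=2$, and $O(\min\{(nT)^{1/4},\sqrt T\})$ copies if $n\ge3$.*

**Proof**: In the first pass, evaluate the loss at the nodes of Section 3.1. Take as candidates a minimizer of the interpolant in each window, together with the rates $\min\{\tau,i^2/(8N)\}$ for $i\ge1$ and their reflections about $1/2$. In the second pass, evaluate all the candidates and return the best.

Let $\alpha^*$ be a global minimizer. If it lies in a window, that window's interpolant has error at most $1/4$, so its candidate has regret at most $1/2$.

If $\alpha^*\in[0,\tau]$, some candidate $b\in[\alpha^*,\tau]$ has $\sqrt b-\sqrt{\alpha^*}\le(8N)^{-1/2}$. By (8) and (9), its regret is at most 1. The other edge is symmetric. Note that (8) also holds for $\alpha^*=0$ and $\alpha^*=1$, by keeping only the paths with $k=0$ or $k=N$ in (1). $\square$

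This count assumes exact evaluations of the loss, and concerns tuning in hindsight. We have not optimized its constants. Theorem 5 shows that it matches the number of valleys a search can face, but we do not claim a lower bound for arbitrary search procedures.

## 5 Conclusion

The posterior number of switches in `Fixed-share` is strongly constrained, even on adversarial sequences. We described it completely for two experts, and found the exact zero-free region of its generating polynomial for any number of experts. This gave sharper regret bounds, the threshold $n\asymp T^2$ for concentration, and the order of the number of deep local minima of the loss. That number jumps from polylogarithmic to polynomial in $T$ when a third expert is added. A complete description of the posteriors for a fixed $n\ge3$ remains open.

## References

[1] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

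[2] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[3] F. Bencs, E. Davies, V. Patel, and G. Regts. On zero-free regions for the anti-ferromagnetic Potts model on bounded-degree graphs. arXiv:1812.07532, 2018.

[4] D. Damanik, P. Munger, and W. N. Yessen. Orthogonal polynomials on the unit circle with Fibonacci Verblunsky coefficients, II. Applications. arXiv:1305.6647, 2013.

[5] S. de Rooij and T. van Erven. Learning the switching rate by discretising Bernoulli sources online. In *Proc. of the 12th International Conference on Artificial Intelligence and Statistics*, pages 432–439, 2009.

[6] V. Dinh and F. A. Matsen IV. The shape of the one-dimensional phylogenetic likelihood function. *Annals of Applied Probability*, 27, 2017.

[7] Z. Glumac and K. Uzelac. The partition function zeros in the one-dimensional q-state Potts model. *Journal of Physics A*, 27, 1994.

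[8] G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. on Information Theory*, 52, 2006.

[9] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[10] S.-Y. Kim. Fisher zeros and Potts zeros of the Q-state Potts model for nonzero external magnetic field. arXiv:cond-mat/0307010, 2003.

[11] W. M. Koolen and S. de Rooij. Universal codes from switching strategies. *IEEE Trans. on Information Theory*, 59, 2013. arXiv:1311.6536.

[12] J. L. Lebowitz, B. Pittel, D. Ruelle, and E. R. Speer. Central limit theorems, Lee–Yang zeros, and graph-counting polynomials. *Journal of Combinatorial Theory, Series A*, 141, 2016.

[13] M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.

[14] C. Monteleoni and T. Jaakkola. Online learning of non-stationary sequences. In *Advances in Neural Information Processing Systems 16*, 2003.

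[15] B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*. American Mathematical Society, 2005.
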